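# A Tight Correlation Gap for Persuading Two Sequential Receivers with Outside Options

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *ex ante* persuasion of receivers who play an extensive-form game with perfect recall, in which actions have independent types. Celli, Coniglio, and Gatti approach this problem by replacing the product prior with a small *realization-equivalent* prior, one that agrees with it along every single play. We show that this replacement changes the sender's optimal value, and we determine how much it can inflate it.

Assume that the sender's utility is nonnegative and that the receivers have *outside options*: each can secure zero, and cannot do better while uninformed. For two receivers who move at most $d_1$ and $d_2$ times, the worst-case ratio is exactly $1/(\rho_{d_1}\rho_{d_2})\sim d_1d_2/4$, where $\rho_0=1$ and $\rho_d=1-e^{-\rho_{d-1}}$. The lower bound holds for basic solutions of the linear program that those authors use to compress the prior. The upper bound rests on a sharp inequality for percolation on a product of two trees. For $n$ receivers we determine the ratio up to a factor $2^n$.

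If either half of the outside-option assumption is dropped, the ratio is unbounded. Even under the assumption, the replacement can deflate the value by an arbitrary factor. When there are also no externalities, agreement on every *two* plays limits this factor to $\prod_i(d_i+1)$.

## 1 Introduction

In *Bayesian persuasion*, a sender observes a random state and commits to a rule for telling self-interested receivers about it [12]. A natural succinct model gives each action an independently drawn type [6]. There are then exponentially many states, and the sender's optimal *ex interim* value is #P-hard to compute even for one receiver who moves once [6].

Celli, Coniglio, and Gatti [4] extend this model to receivers who play a sequential game. They consider *ex ante* persuasiveness, where each receiver decides whether to obey before seeing her recommendation. Their algorithm for at most two receivers treats Nature as a player and has two steps:

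1. Replace the product prior by a realization-equivalent mixed strategy of Nature with polynomial support.
2. Solve the persuasion problem on that support by the ellipsoid method.

Realization equivalence preserves the payoff of every fixed profile of plans. The sender, however, sees the whole state and compares different plays. Her value therefore depends on correlations that no single play reveals. Example 1 below has one receiver and three actions, and the two steps return the wrong value for every basic solution of the first step. The argument for Theorem 3 of [4] thus does not give an exact algorithm. We ask how good an approximation the replacement can give.

For one receiver who moves once, this is an instance of the *correlation gap* of Agrawal et al. [1], and the familiar constant is $e/(e-1)$. The same constant appears in the relaxation of Dughmi and Xu for i.i.d. actions [6]. To our knowledge, no bound was known for sequential persuasion.

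**Original contributions.** Throughout, the sender's utility is nonnegative.

- For two receivers with outside options (Definition 2), the worst-case inflation is exactly $1/(\rho_{d_1}\rho_{d_2})$, where $d_i$ bounds the number of moves of receiver $i$. This equals $(e/(e-1))^2$ for simultaneous moves and grows as $d_1d_2/4$. For one receiver it is $1/\rho_{d_1}$.
- For $n$ receivers with outside options, it lies between $\prod_i(1+d_i/2)$ and $\prod_i(d_i+1)$.
- Both conditions in the definition of outside options are needed for a finite bound, already when each receiver moves once.
- A realization-equivalent prior can also lose almost all of the value. With outside options and no externalities, a prior that is correct on every two plays keeps a $1/\prod_i(d_i+1)$ fraction of the value of *any* realization-equivalent prior. This fraction is optimal.

The main difficulty is the exact upper bound for two receivers. If the new prior were independent across receivers, we could apply a one-receiver bound twice, but it need not be. We use an iterated norm on one receiver's tree and an induction over probability generating functions on the other's.

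Several ingredients come from earlier work. Our feasibility condition is a tree version of the *spread measures* of Talagrand [16] and Frankston et al. [8]. The bound $\prod_i(d_i+1)$ uses the second-moment method on trees, as in Lyons [15]. For $d_1=d_2=1$, our percolation inequality is a relative of the bounds of Kahn [11] and Galvin and Tetali [9] on independent sets in bipartite graphs. Lubetzky and Zhao [14] derived such bounds from Finner's Hölder inequality [7]. Iterated norms are from [3], and our rounding step is a contention resolution scheme in the sense of [5].

## 2 Bayesian Persuasion with Realization-Equivalent Priors

### 2.1 Background on extensive-form games

Receivers $1,\dots,n$ play a finite extensive-form game with perfect recall and no chance moves. Actions at different information sets are regarded as different. Receiver $i$ moves at most $d_i$ times in any *play*, that is, on any root-to-leaf path. A *plan* $\sigma_i$ selects an action at each of her information sets.

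Each action $a$ has a type $\theta_a$ in a finite set, with a full-support distribution $\pi_a$. The state is $\theta=(\theta_a)_a$, and the true prior is the product $\mu_0=\bigotimes_a\pi_a$.

An *outcome* is a play together with a type for each of its actions. A state *realizes* an outcome if it assigns those types. The set $O$ of outcomes is the set of leaves of the auxiliary game of [4]. The utilities $u_S\ge0$ and $u_1,\dots,u_n$ are functions on $O$. We write $u_i(\theta,\sigma)$ for the utility of the outcome produced by the profile $\sigma$ in state $\theta$.

By perfect recall, the action sequences of receiver $i$ form a tree in which every action labels exactly one edge. A *typed sequence* also assigns a type to each of its actions. The typed sequences form a tree $T_i$ of depth at most $d_i$, with root $\emptyset$. The edge that appends action $a$ with type $t$ has probability $\pi_a(t)$, and $p(v)$ is the product of the edge probabilities on the path to $v$.

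We identify an outcome with its tuple of typed sequences. For a tuple $y\in T_1\times\dots\times T_n$, let $p(y)=\prod_ip(y_i)$. We write $y\preceq o$ if each $y_i$ is a prefix of $o_i$.

### 2.2 *Ex ante* persuasiveness

A *signaling scheme* maps each state to a distribution over profiles of plans, which are recommended privately.

**Definition 1** ([4]). A scheme is *ex ante persuasive* under a prior $\mu$ if
$$\mathbb E[u_i(\theta,\sigma)]\ge\mathbb E[u_i(\theta,\sigma_i',\sigma_{-i})]$$
for every receiver $i$ and plan $\sigma'_i$, where $\theta\sim\mu$ and $\sigma$ is the recommendation. We denote by $V(\mu)$ the largest expected utility of the sender over such schemes.

**Definition 2.** An instance has *outside options* if every receiver $i$ satisfies the following two conditions.

- **(O1)** She has a plan $\sigma_i^\circ$ with $u_i(\theta,\sigma_i^\circ,\sigma_{-i})=0$ for all $\theta$ and $\sigma_{-i}$.
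- **(O2)** For every plan $\sigma_i$, we have $\mathbb E_{\theta\sim\mu_0}[\max_{\sigma_{-i}}u_i(\theta,\sigma_i,\sigma_{-i})]\le0$.

An instance has *no externalities* if $u_i(\theta,\sigma)$ does not depend on $\sigma_{-i}$, as in [2]. The sender's utility may still couple the receivers arbitrarily. In this case Definition 2 says that each receiver has a riskless plan that is optimal under the prior. A similar condition is used for one-shot persuasion in [10].

### 2.3 Comparison of priors

**Definition 3.** The polytope $\mathcal M$ of *realization-equivalent priors* consists of the priors under which the types along each play have the same joint distribution as under $\mu_0$. The polytope $\mathcal M_2\subseteq\mathcal M$ is defined in the same way for the union of any two plays.

Both polytopes contain $\mu_0$. The first step of [4] computes a basic solution $\mu^*$ of the system defining $\mathcal M$, that is, a vertex, without looking at the payoffs. The second step optimizes under $\mu^*$.

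**Example 1.** *One receiver can exit or take one of two actions, each of which is good with probability $1/2$. She gets $-1$ from a bad action and $0$ otherwise. The sender gets $1$ unless the receiver exits.*

*A persuasive scheme never recommends a bad action, so $V(\mu)$ is the probability that some action is good. Hence $V(\mu_0)=3/4$. The polytope $\mathcal M$ is a segment. At one vertex the two types always agree and $V=1/2$. At the other they always differ and $V=1$.*

The *correlation gap* $G(d_1,\dots,d_n)$ is the least $C$ such that $V(\mu)\le C\,V(\mu_0)$ for all $\mu\in\mathcal M$, in all instances with outside options and the given depth bounds. We express it through the sequence
$$\rho_0=1,\qquad \rho_d=1-e^{-\rho_{d-1}}.$$
The number $\rho_d$ is the probability that a branching process with Poisson(1) offspring survives for $d$ generations. The inequalities $\frac1t+\frac12\le\frac1{1-e^{-t}}\le\frac1t+\frac12+\frac t{12}$ give
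$$1+d/2\ \le\ 1/\rho_d\ \le\ d/2+O(\log(d+2)).$$

## 3 Positive Result

We first show that any outcome distribution attainable under a prior in $\mathcal M$ satisfies a family of capacity constraints. We then prove that these constraints guarantee a realized outcome under $\mu_0$ with good probability. Proofs omitted here are in Appendix A.

**Definition 4.** A nonnegative measure $\nu$ on $T_1\times\dots\times T_n$ is *spread* if
$$\nu[y]:=\sum_{o\succeq y}\nu(o)\le p(y)\qquad\text{for every tuple }y.$$

The total mass $|\nu|$ of a spread measure is at most $1$. Restricting it to a subset keeps it spread.

**Lemma 1.** *Under any $\mu\in\mathcal M$, the outcome distribution of any scheme is spread.*

### 3.1 Percolation on Two Trees

In this subsection, $T_1$ and $T_2$ are arbitrary finite rooted trees whose leaves all have depth $d_1$ and $d_2$, respectively. We name each edge by its lower endpoint $u$. It is *open* with probability $\pi_u>0$, independently of all other edges. A node $u$ is *reached* if the path to it is open, which has probability $p(u)$.

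Let $\xi=(\xi_u)$ be the indicators of the open edges of $T_1$. Fix an order of these edges in which deeper edges come first. For weights $x_u\in[0,1]$ and a function $f(\xi)\ge0$, define $\|f\|_x$ by eliminating the variables in this order, each time replacing $f$ by
$$\big(\mathbb E_{\xi_u}f^{1/x_u}\big)^{x_u}.$$
When $x_u=0$, take the essential supremum over $\xi_u$. Applying the usual inequalities for $L^p$ norms one variable at a time gives three properties.

- **(N1)** The functional $\|\cdot\|_x$ is monotone, positively homogeneous, and subadditive. Moreover, $\|1\|_x=1$ and $\mathbb Ef\le\|f\|_x$.
- **(N2)** If $f$ and $g$ depend on disjoint sets of variables, then $\|fg\|_x=\|f\|_x\|g\|_x$.
- **(N3)** If $x=\sum_b\lambda_bx^b$ with $\lambda_b>0$, then $\big\|\prod_bf_b^{\lambda_b}\big\|_x\le\prod_b\|f_b\|_{x^b}^{\lambda_b}$.

Property (N3) is the generalized Hölder inequality with exponents $1/(\lambda_bx^b_u)$. It does not require $\sum_b\lambda_b\le1$.

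For a spread measure $\nu$ on pairs of leaves, we use the weights
$$x_u=\nu[u,\emptyset]/p(u)\in[0,1].$$
Thus $x_u$ is the share of the capacity of $u$ that $\nu$ uses. These weights are linear in $\nu$, so (N3) will let different subtrees of $T_2$ share the randomness of $T_1$.

An induction on the depth handles one tree.

**Lemma 2.** *Let $\nu\ne0$ be a spread measure on the leaves of $T_1$, and let $x_u=\nu[u]/p(u)$. Let $F(\xi)$ be the indicator that no leaf in its support is reached. Then $\|F\|_x\le(1-\rho_{d_1})^{|\nu|}$.*

For two trees, the induction closes once we strengthen the statement with a probability generating function. This is a power series $g(t)=\sum_{j\ge0}c_jt^j$ with $c_j\ge0$ and $\sum_jc_j=1$.

**Lemma 3.** *Let $\nu\neq0$ be a spread measure on pairs of leaves. Let $\phi(\xi)$ be the conditional probability, given $\xi$, that no pair in its support has both leaves reached. For every probability generating function $g$,*
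$$\|g(\phi)\|_x\le\big(1-\rho_{d_1}+\rho_{d_1}\,g(1-\rho_{d_2})\big)^{|\nu|}.\tag{1}$$

*Proof.* Write $\rho=\rho_{d_1}$. It suffices to prove (1) for the monomials $g(t)=t^j$. Indeed, the left side is subadditive by (N1), and $s\mapsto s^{|\nu|}$ is concave because $|\nu|\le1$. The case $j=0$ is trivial, so let $j\ge1$.

We use induction on $d_2$. If $d_2=0$, then $\phi^j=F$ and $1-\rho_0=0$, so (1) is Lemma 2.

Let $d_2\ge1$, and let $b$ range over the children of the root of $T_2$ with $\nu[\emptyset,b]>0$. Restrict $\nu$ to the pairs whose second leaf lies below $b$, and divide by $\pi_b$. Call the result $\nu_b$. It is spread for $T_1$ and the subtree rooted at $b$, since both sides of each constraint are divided by $\pi_b$. Let $x^b$ and $\phi_b$ be its weights and its conditional failure probability. Then
$$x=\sum_b\pi_bx^b,\qquad|\nu|=\sum_b\pi_b|\nu_b|,\qquad\phi=\prod_b\big(1-\pi_b(1-\phi_b)\big).$$

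Let $g_j(t)=e^{-j(1-t)}$, the generating function of a Poisson variable with mean $j$. The last identity and $1-s\le e^{-s}$ give
$$\phi^j\le\prod_bg_j(\phi_b)^{\pi_b}.$$
Apply (N3), and then the induction hypothesis with $g=g_j$:
$$\|\phi^j\|_x\le\prod_b\|g_j(\phi_b)\|_{x^b}^{\pi_b}\le\prod_b\big(1-\rho+\rho\,e^{-j\rho_{d_2-1}}\big)^{\pi_b|\nu_b|}.$$
Since $e^{-\rho_{d_2-1}}=1-\rho_{d_2}$, the right side equals $\big(1-\rho+\rho(1-\rho_{d_2})^j\big)^{|\nu|}$. This is (1) for $g(t)=t^j$. ∎

Take $g(t)=t$ and use $\mathbb E\phi\le\|\phi\|_x$. We obtain
$$\Pr[\text{some pair in }\operatorname{supp}\nu\text{ is reached}]\ \ge\ 1-(1-\rho_{d_1}\rho_{d_2})^{|\nu|}\ \ge\ \rho_{d_1}\rho_{d_2}|\nu|.\tag{2}$$

### 3.2 Rounding to Persuasive Schemes

We return to the game. The types of one action are mutually exclusive, whereas the edges in Section 3.1 are independent. A comparison argument shows that exclusivity only helps, which gives part (i) below. Part (ii) is a second-moment bound.

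**Theorem 1.** *Let $\nu$ be a spread measure on $O$. Let $H(\nu)$ be the event that the state realizes some outcome in its support.*

1. *If $n\le2$, then $\mu_0(H(\nu))\ge|\nu|\prod_i\rho_{d_i}$.*
2. *For every $n$ and every $\mu'\in\mathcal M_2$, we have $\mu'(H(\nu))\ge|\nu|/\prod_i(d_i+1)$.*

Theorem 1 makes no assumption on the payoffs. Outside options turn it into a statement about persuasion.

**Theorem 2.** *Consider an instance with outside options, and let $\mu\in\mathcal M$.*

1. *If $n\le2$, then $V(\mu_0)\ge V(\mu)\prod_i\rho_{d_i}$.*
2. *For every $n$, we have $V(\mu_0)\ge V(\mu)/\prod_i(d_i+1)$.*
3. *If there are also no externalities, then $V(\mu')\ge V(\mu)/\prod_i(d_i+1)$ for every $\mu'\in\mathcal M_2$.*

*Proof.* Set $\mu'=\mu_0$ in the first two parts, and let $c$ be the claimed constant. Condition (O2) holds under $\mu'$. In the third part, this is because $u_i(\theta,\sigma_i)$ depends only on the types along one play.

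Let $\nu$ be the outcome distribution of an optimal scheme under $\mu$. It is spread by Lemma 1. Persuasiveness and (O1) give $\sum_o\nu(o)u_i(o)\ge0$ for all $i$.

Build a network with the following arcs:

- from a source to each state $\theta$, with capacity $\mu'(\theta)$;
- from each state to every outcome it realizes, with infinite capacity;
- from each outcome $o$ to a sink, with capacity $c\,\nu(o)$.

Consider a finite cut, and let $X$ be the set of outcomes on the sink side. Its capacity is at least $\mu'(H(\nu|_X))+c\,\nu(O\setminus X)$. This is at least $c|\nu|$ by Theorem 1 applied to $\nu|_X$. Hence some flow $f$ saturates all arcs into the sink.

In state $\theta$, with probability $f(\theta,o)/\mu'(\theta)$, recommend a profile that produces the play of $o$. With the remaining probability, recommend $\sigma^\circ$.

Receiver $i$ obtains $c\sum_o\nu(o)u_i(o)\ge0$ by obeying. By (O2), she obtains at most $0$ by deviating. The scheme is therefore exactly persuasive under $\mu'$. As $u_S\ge0$, it gives the sender at least $c\,V(\mu)$. ∎

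The proof uses only that $\nu$ is spread and gives each receiver nonnegative utility. It therefore also yields the following.

**Corollary 1.** *For $n\le2$ receivers with outside options, the polynomial-size linear program*
$$\max\Big\{\sum_o\nu(o)u_S(o):\ \nu\text{ spread on }O,\ \sum_o\nu(o)u_i(o)\ge0\ \ \forall i\Big\}$$
*has value between $V(\mu_0)$ and $V(\mu_0)/\prod_i\rho_{d_i}$.*

Part (iii) of Theorem 2 also suggests a repair of the compression step. The polytope $\mathcal M_2$ has at most $|O|^2$ equality constraints, so its vertices still have polynomial support; such small sample spaces are studied by Koller and Megiddo [13]. With outside options and no externalities, every $\mu'\in\mathcal M_2$ has value within a factor $\prod_i(d_i+1)$ of $V(\mu_0)$, in both directions.

## 4 Negative Result

We now show that the constants in parts (i) and (iii) of Theorem 2 cannot be improved.

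**Theorem 3.** *Let $n\ge1$, $d_1,\dots,d_n\ge1$, and $\varepsilon>0$. There is an instance with these depths, outside options, no externalities, and at most two types per action, such that:*

1. *$\prod_i\rho_{d_i}\le V(\mu_0)\le\prod_i\rho_{d_i}+\varepsilon$;*
2. *some vertex of $\mathcal M$ has value $1$, and another has value at most $\varepsilon$;*
3. *some $\mu'\in\mathcal M_2$ has value at most $\prod_i(d_i+1)^{-1}+\varepsilon$.*

*Proof.* Fix a large integer $m$. The receivers act in turn without observing one another. Receiver $i$ either exits at once or walks from the root to a leaf of her own complete $m$-ary tree of depth $d_i$.

Each action in these trees is *good* with probability $1/m$. A path is good if all its actions are good. A receiver gets $0$ if she exits or follows a good path, and $-1$ otherwise. The sender gets $1$ if nobody exits, and $0$ otherwise. Conditions (O1) and (O2) hold, and there are no externalities.

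Under any prior, a scheme is persuasive exactly when it almost surely recommends no bad path. Hence
$$V(\mu)=\mu(\text{every receiver has a good root-to-leaf path}),\tag{3}$$
which is linear in $\mu$.

*(i)* Under $\mu_0$, a tree of depth $d$ has a good path with probability $s_d$, where $s_0=1$ and $s_d=1-(1-s_{d-1}/m)^m$. By induction, $s_d\ge\rho_d$, and $s_d\to\rho_d$ as $m\to\infty$. The trees are independent, so $V(\mu_0)=\prod_is_{d_i}$.

*(ii)* Independently at each node of each tree, make exactly one uniformly chosen action good. A play contains at most one action from each node, so this prior is in $\mathcal M$. Every tree has a good path, so its value is $1$.

Alternatively, give all actions at the same level of the same tree a common type, independently across levels and trees. This prior is also in $\mathcal M$, and its value is $m^{-\sum_id_i}$. By linearity, the maximum and minimum of (3) over $\mathcal M$ are attained at vertices.

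*(iii)* Treat the trees independently, and draw the types level by level. Call a node *alive* if the path to it is good. Actions at nodes that are not alive get independent types.

Suppose the current level has $z\ge1$ alive nodes. Among their $mz$ actions, make a uniformly random subset of size $K$ good, where
$$\Pr[K=z]=\frac1m,\qquad\Pr[K=z+1]=\Big(1-\frac1m\Big)\frac z{z+1},$$
and $K=0$ otherwise. Then
$$\mathbb EK=z,\qquad\mathbb E[K(K-1)]=z^2-\frac zm=\frac{mz(mz-1)}{m^2}.$$
So, given the earlier levels, the actions of this level are pairwise independent, and each is good with probability $1/m$. Two plays contain at most two actions per level of each tree. The prior is therefore in $\mathcal M_2$.

As $m\to\infty$, the number of alive nodes moves from $z$ to $z+1$ with probability $z/(z+1)$, and to $0$ otherwise. It starts at $1$. The probability of a good path thus tends to $\prod_{z=1}^{d}\frac z{z+1}=\frac1{d+1}$, and (3) gives the claim. ∎

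Theorems 2 and 3 together determine the gap for at most two receivers.

**Corollary 2.** *For instances with outside options and nonnegative sender utility,*
$$G(d_1)=\frac1{\rho_{d_1}},\qquad G(d_1,d_2)=\frac1{\rho_{d_1}\rho_{d_2}}.$$
*For every $n$,*
$$\prod_i(1+d_i/2)\ \le\ \prod_i\frac1{\rho_{d_i}}\ \le\ G(d_1,\dots,d_n)\ \le\ \prod_i(d_i+1).$$

Finally, two small examples show that neither condition in Definition 2 can be removed.

**Proposition 1.** *No constant $C$ satisfies $V(\mu)\le C\,V(\mu_0)$ for all $\mu\in\mathcal M$ throughout either of the following classes:*

1. *instances with one receiver who moves once and satisfies (O2);*
2. *instances with two receivers who move once and satisfy (O1).*

## 5 Discussion

Replacing Nature by a realization-equivalent strategy is harmless for players who see a single play, but not for a sender who sees the state. For two receivers with outside options, we have found the exact worst-case factor by which it can inflate her value. It is the product of the one-receiver factors, although the new prior may correlate the two receivers' types.

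We have not determined the exact gap for three or more receivers. Our bounds differ by less than $2^n$, and we conjecture that the answer is $\prod_i\rho_{d_i}^{-1}$. The lower bounds of Theorem 3 also hold for *ex interim* persuasiveness, because every recommendation there is a best response in its state. Our upper bounds are proved only for the *ex ante* notion.

## Appendix A: Omitted Proofs

**Proof of Lemma 1.** Fix a tuple $y$. If no outcome extends $y$, then $\nu[y]=0$. Otherwise, all actions of $y$ lie on one play, so under $\mu$ they have the types specified by $y$ with probability $p(y)$. The scheme can produce an outcome extending $y$ only in that event. ∎

**Proof of Lemma 2.** We use induction on $d_1$. If $d_1=0$, the root is in the support, so $F=0$.

Let $d_1\ge1$, and let $a$ range over the children of the root with $\nu[a]>0$. Restrict $\nu$ to the subtree of $a$ and divide by $\pi_a$. This measure is spread, has mass $x_a$, and has the same weights as $\nu$ on that subtree. Let $F_a$ be its failure indicator. The induction hypothesis gives $\|F_a\|_x^{1/x_a}\le1-\rho_{d_1-1}$.

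We have $F=\prod_a(1-\xi_a+\xi_aF_a)$, and the factors depend on disjoint sets of variables. The edges below $a$ are eliminated before $\xi_a$. By (N2),
$$\|F\|_x=\prod_a\big(1-\pi_a+\pi_a\|F_a\|_x^{1/x_a}\big)^{x_a}\le\prod_a(1-\pi_a\rho_{d_1-1})^{x_a}\le\exp\Big(-\rho_{d_1-1}\sum_a\pi_ax_a\Big).$$
Since $\sum_a\pi_ax_a=|\nu|$, the last expression equals $(1-\rho_{d_1})^{|\nu|}$. ∎

**Proof of Theorem 1.** Assume $\nu\neq0$.

*(i)* If $n=1$, let $T_2$ be a single node and set $d_2=0$. We first compare the true prior with independent percolation on $T_i$.

Fix a set $X$ of nodes of $T_i$. Let $f(v)$ be the probability that no node of $X$ at or below $v$ is realized, given that $v$ is realized. If $v\in X$, then $f(v)=0$. Otherwise, different actions extending $v$ lead to disjoint sets of later actions. Writing $vat$ for the child that appends action $a$ with type $t$, we get
$$f(v)=\prod_a\Big(1-\sum_t\pi_a(t)\big(1-f(vat)\big)\Big)\le\prod_{a,t}\Big(1-\pi_a(t)\big(1-f(vat)\big)\Big).$$
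The right side is the recursion for independent percolation, and it is monotone in the values $f(vat)$. By induction from the leaves, percolation misses $X$ with at least the probability that $\mu_0$ does.

The two receivers' types are independent under $\mu_0$. Apply the comparison to $T_1$, conditional on the realized nodes of $T_2$. Then apply it to $T_2$, conditional on the reached nodes of $T_1$. It follows that $\mu_0(H(\nu))$ is at least the probability that percolation reaches some pair in the support of $\nu$.

It remains to move $\nu$ to the leaves. To each node $v\in T_i$ of depth less than $d_i$, attach a new path of always-open edges that ends at depth $d_i$. Replace $v$ by the end of this path in every pair of the support. The event in question is unchanged. The measure stays spread, because a new node has the same probability as $v$ and carries only mass that was at $v$. Inequality (2) now applies.

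*(ii)* Let $W=\sum_o\nu(o)\mathbf 1[o\text{ is realized}]/p(o)$. Under $\mu'$ we have $\mathbb EW=|\nu|$.

For outcomes $o$ and $o'$, let $o\wedge o'$ be the tuple of their longest common typed prefixes. If some receiver's two sequences continue from there with the same action, they give it different types, and the outcomes cannot both be realized. Otherwise they share no further action. Since $\mu'\in\mathcal M_2$, in both cases
$$\mu'(o\text{ and }o'\text{ are realized})\le\frac{p(o)\,p(o')}{p(o\wedge o')}.$$
Grouping the outcomes $o'$ by $y=o\wedge o'$ gives
$$\mathbb EW^2\le\sum_o\nu(o)\sum_{y\preceq o}\frac{\nu[y]}{p(y)}\le|\nu|\prod_i(d_i+1).$$
By the Cauchy–Schwarz inequality, $\mu'(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge|\nu|/\prod_i(d_i+1)$. ∎

**Proof of Proposition 1.** Fix $\varepsilon\in(0,1/2)$.

*(i)* The receiver has three actions:

- $a$ pays $-1$ with probability $\varepsilon$, and $0$ otherwise;
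- $b$ pays $0$ with probability $\varepsilon$, and $-2$ otherwise;
- $c$ always pays $-2$.

The sender gets $1$ from $c$ and $0$ otherwise. Condition (O2) holds. The best uninformed payoff is $-\varepsilon$.

Under $\mu_0$, a fully informed receiver would get $-\varepsilon(1-\varepsilon)$. In every state, $c$ pays at least $1$ less than the best action. A persuasive scheme therefore recommends $c$ with probability at most $\varepsilon^2$.

Let $\mu\in\mathcal M$ be the prior under which $a$ pays $-1$ exactly when $b$ pays $0$. Some action then pays $0$ in every state. Recommend $c$ with probability $\varepsilon/2$, and such an action otherwise. This scheme is persuasive, so $V(\mu)\ge\varepsilon/2$, while $V(\mu_0)\le\varepsilon^2$.

*(ii)* The receivers move simultaneously. Receiver 1 exits or picks one of $a_1,\dots,a_m$, each of which is bad with probability $\varepsilon$. Receiver 2 exits or enters. If receiver 2 enters and receiver 1 picks a bad action, receiver 2 pays $1$ to receiver 1. In all other cases both get $0$. The sender gets $1$ if receiver 2 enters, and $0$ otherwise. Exiting satisfies (O1) for both receivers.

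In a persuasive scheme, receiver 2 gets at least $0$, so receiver 1 gets exactly $0$. Receiver 1's deviation to $a_j$ then shows that receiver 2 almost surely does not enter when $a_j$ is bad. This holds for every $j$, so $V(\mu_0)\le(1-\varepsilon)^m$.

Let $\mu\in\mathcal M$ give all the actions $a_j$ the same type. Tell receiver 1 to exit, and tell receiver 2 to enter exactly when that type is not bad. This scheme is persuasive, so $V(\mu)\ge1-\varepsilon$. Letting $m\to\infty$ completes the proof. ∎
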